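# On Fair Division Respecting Social Networks: Near-Tight Bounds for Every Connected Network under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to decide whether indivisible goods admit a Pareto-efficient allocation in which no agent envies a neighbor in an undirected network with $n$ agents and $e$ edges.

For binary valuations we prove a proximity theorem: if such an allocation exists, then one can be reached from any maximum Nash welfare allocation by moving $O(n^{11})$ goods, however many goods there are. This gives an algorithm running in time $n^{O(e)}$, up to polynomial factors. Conversely, *every* connected network can encode a satisfiability instance with $\Omega(e)$ clauses. Under the Exponential Time Hypothesis (ETH), this excludes time $2^{o(e)}$ on every efficiently constructible family of connected networks. In particular, it excludes time $2^{o(n^2)}$ on complete graphs. For such families of regular networks with degree between $n^\varepsilon$ and $n/\log n$, we also exclude time $n^{o(e)}$.

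When goods have integer weights summing to $N$, and each agent values a good at its weight or at zero, we obtain a tight bound for each individual network: under ETH, the optimal exponent of $N$ is $\Theta(e)$. Consequently, under ETH, the standard $N^{O(n^2)}$ dynamic program for envy-free allocation with additive valuations is optimal up to the constant in the exponent.

## 1 Introduction

In fair division with indivisible goods, $m$ items are to be distributed among $n$ agents who may value them differently. Two basic requirements are *envy-freeness*, meaning that nobody prefers another agent's bundle to her own, and *Pareto-efficiency*, meaning that nobody can gain unless somebody else loses. The two cannot always be met together. Deciding whether they can is NP-hard even for binary valuations, where each agent simply approves some of the goods.

People often compare themselves only with those they know. *Local* envy-freeness models this by placing the agents on a graph and forbidding envy only along its edges. The classical notion corresponds to the complete graph. The model raises an algorithmic question: which networks make the problem easier, and by how much?

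An efficient allocation can be tested for envy by keeping two counters per edge. One might hope to do much better on networks with small separators, or on networks as symmetric as a clique. For the valuations studied here, we show that the shape of a connected network offers almost no such advantage under ETH. The exponent of the running time is determined by the number of edges: up to a logarithmic factor for binary valuations, and up to a constant factor when goods have weights.

### 1.1 Related Work

Fairness on networks was introduced for divisible resources by Abebe, Kleinberg, and Parkes [1] and by Bei, Qiao, and Zhang [3]. Bredereck, Kaczmarczyk, and Niedermeier [5] study indivisible goods on directed networks. Eiben et al. [8] give algorithms for bounded treewidth or cliquewidth under further restrictions, such as a bounded number of item types.

Our starting point is the work of Misra and Nayak [17] on binary valuations and undirected networks. NP-hardness was already known for complete graphs [2]. They prove it for paths and for two agent types. They also prove W[1]-hardness for the vertex cover number, ask whether this parameter admits an XP algorithm, and propose studying more general valuations. Each of these reductions builds a network suited to its purpose. Ours must work on a network that is given.

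For complete graphs and binary valuations, Bliem, Bredereck, and Niedermeier [4] prove fixed-parameter tractability in $n$ by integer programming. On a network, the natural program has one block per type of good and $2e$ linking rows. Algorithms for such programs give an exponent at least quadratic in $e$ [13], or time $2^{O(ne)}$ up to polynomial factors [12, Theorem 1.3]. The latter is $2^{O(n^3)}$ on complete graphs. General proximity bounds for integer programs are exponential in the number of rows [9]. For the maximum Nash welfare rule under binary valuations, see Halpern et al. [10].

For additive integer valuations bounded by $N$, a standard dynamic program records the value of every bundle to every agent and takes time $N^{O(n^2)}$; see Bu and Tao [7]. The best lower bound we know of excludes $N^{o(n)}$ under ETH. It follows from the tight bound for Bin Packing due to Bringmann, Dürr, and Węgrzycki [6].

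We borrow several ideas. Lower bounds that hold for arbitrary underlying graphs follow the example of Marx [16]. Compressing equations by Lindström's detecting matrices [15] follows Knop, Pilipczuk, and Wrochna [14]. Section 5 uses digits and dummy items in the spirit of [6]. It also uses agents who approve a single good, as in the reduction for paths in [17].

### 1.2 Our Contributions

**Proximity to Nash Welfare.** For binary valuations, a maximum Nash welfare allocation is efficient but may leave some envy. We show that if local envy can be eliminated without losing efficiency, then moving at most $24n^{11}$ goods suffices (Theorem 1). This yields a deterministic algorithm with running time $n^{O(e)}\cdot\mathrm{poly}(n,m)$ (Theorem 3).

**Every Connected Network.** Given any connected network and a formula with at most $\gamma e$ clauses, for an absolute constant $\gamma>0$, we construct equivalent binary valuations on that network (Theorem 9). Under ETH, no constructible family of connected networks admits time $2^{o(e)}\cdot\mathrm{poly}(n,m)$ (Corollary 12). The exponent for the classical problem therefore lies between $n^2$ and $n^2\log n$, up to constant factors. The special case of stars answers the vertex cover question of [17] negatively, unless P = NP.

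**Almost Regular Networks.** Consider constructible families of connected networks with all degrees in $[d,2d]$, where $n^\varepsilon\le d\le n/\log n$. Here we remove the logarithmic gap: under ETH, the exponent in Theorem 3 is optimal up to a constant factor (Theorem 13 and Corollary 14).

**Weighted Approvals.** For weighted approval valuations of total weight $N$, the optimal exponent of $N$ under ETH is $\Theta(e)$ on every fixed network, connected or not (Theorem 15). For classical envy-freeness, this raises the lower bound from $N^{\Omega(n)}$ to the tight $N^{\Omega(n^2)}$, whether one asks for efficiency or only for completeness (Corollary 17).

## 2 Preliminaries

An instance consists of a set $A$ of $n$ agents, a set $R$ of $m$ goods, a simple undirected graph $G=(A,E)$ with $e$ edges, and an additive valuation $\nu_i$ for each agent. A set of agents is *connected* if it induces a connected subgraph.

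Agent $i$ *approves* a set $R_i\subseteq R$, and every good is approved by somebody. Valuations are *binary* if $\nu_i(S)=|S\cap R_i|$. They are *weighted approval* valuations if every good has a positive integer weight and $\nu_i(S)$ is the weight of $S\cap R_i$. In that case $N$ denotes the weight of $R$. Valuations are binary throughout Sections 3 and 4.

An allocation $\pi$ gives pairwise disjoint bundles to the agents. It is *complete* if every good is allocated. In both models, $\pi$ is Pareto-efficient exactly when every good goes to an agent who approves it. Indeed, such allocations maximize total utility, and any other allocation can be improved by moving one good. We call these allocations *efficient*. A *solution* is an efficient allocation with $\nu_i(\pi(i))\ge\nu_i(\pi(j))$ for all adjacent $i,j$.

> **Graph Envy-Free Allocation ($\mathcal E$-GEFA)**
>
> **Input:** Agents, goods, valuations, and a network on the agents.
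>
> **Question:** Is there a solution?

In a solution, the agents of a connected set with identical valuations have equal utilities [5, 17]. A good is *private* if only one agent approves it. In our constructions, agents with no assigned role approve nothing, so they can be ignored.

**Formulas.** We reduce from 1-in-3-SAT. A formula has $M$ clauses with three literals each, and we call it *satisfiable* if some assignment makes exactly one literal per clause true. By sparsification [11] and the standard linear reduction from 3-SAT [18], ETH implies that for some $\delta>0$ this problem cannot be solved in time $O(2^{\delta M})$.

We use the following reformulation. Number the occurrences of each variable $x$ cyclically, and create *literal goods* $x_t,\bar x_t$ for its $t$-th occurrence. There are three kinds of *cells*:

- the *left pairs* $\{x_t,\bar x_t\}$;
- the *right pairs* $\{\bar x_t,x_{t+1}\}$;
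- one *triple* per clause, containing $x_t$ for each positive occurrence in the clause and $\bar x_t$ for each negated one.

The $3M$ left pairs partition the $6M$ literal goods, and so do the $3M$ right pairs. A *model* is a set of literal goods that meets every cell exactly once. A model containing $x_t$ also contains $x_{t+1}$. Hence a model exists if and only if the formula is satisfiable.

Each clause has six goods and four cells, namely three left pairs and a triple. Its seven *forbidden sets* are its left pairs, the two-element subsets of its triple, and the set of its three goods outside the triple. A model contains no forbidden set. Conversely, a set containing no forbidden set has at most three goods of each clause. If it has exactly three, then it meets each of the four cells of that clause once.

Finally, a family of networks is *constructible* if, given $t$, a member with between $t$ and $O(t)$ edges can be computed in time polynomial in $t$. Paths, stars, grids, and complete graphs are examples.

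## 3 Binary Valuations: Algorithms

### 3.1 Proximity to Nash welfare

Call an efficient allocation $\sigma$ *balanced* if $|\sigma(i)|\ge|\sigma(j)|-1$ whenever $i$ approves a good of $\sigma(j)$. A maximum Nash welfare allocation first maximizes the number of agents with positive utility and then the product of their utilities. It is balanced, since otherwise moving one good would improve it.

**Theorem 1.** *Let $\sigma$ be a balanced allocation in an instance with binary valuations. If a solution exists, then some solution differs from $\sigma$ on at most $24n^{11}$ goods.*

Assume $n\ge2$, and put $\Gamma=2n^4$ and $Z=4n^2\Gamma$. The main step shows that, in a suitable solution, an agent approves few of the goods held by any much richer agent.

**Lemma 2.** *Let $\pi$ be a solution minimizing $\sum_i u_i^2$, where $u_i=|\pi(i)|$. For any two agents with $u_j-u_i>Z$, adjacent or not, we have $|\pi(j)\cap R_i|\le Z/2$.*

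*Proof.* Sort the agents by utility, and cut the list wherever consecutive utilities differ by more than $\Gamma$. Call the pieces *layers*. Within a layer, utilities differ by at most $(n-1)\Gamma$.

Call an agent $s$ *overloaded* if $u_s>Z$ and some agent in a lower layer approves more than $Z/2$ goods of $\pi(s)$. If the lemma fails, such an agent exists. Choose an overloaded agent $s$ in the highest possible layer $C$, and call the agents below $C$ *low*. We will move goods from $C$ to low agents without creating envy.

**Tight pairs.** The *slack* of an ordered pair $(i,j)$ of distinct agents is $u_i-|\pi(j)\cap R_i|$. The pair is *tight* if its slack is less than $\Gamma$. If $j$ is in a lower layer than $i$, the pair is not tight. If $i\in C$ and $j$ is above $C$, then $u_j>Z$ and $j$ is not overloaded, so the slack exceeds $Z-n\Gamma-Z/2\ge\Gamma$. Therefore every tight pair $(i,j)$ with $i\in C$ satisfies
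$$j\in C\qquad\text{and}\qquad|\pi(j)\setminus R_i|<u_j-u_i+\Gamma\le n\Gamma.$$

Let $D\subseteq C$ be the smallest set containing $s$ such that $j\in D$ whenever $i\in D$ and $(i,j)$ is tight. Arrange $D$ in a tree rooted at $s$, so that $(i,j)$ is tight whenever $i$ is the parent of $j$.

**Movable goods.** For $j\in D$, obtain $X_j$ from $\pi(j)$ in two steps. First, for every $i\in C$ with $(i,j)$ tight, delete the goods that $i$ does not approve. Then, while some low agent approves at least one but fewer than $\Gamma$ of the remaining goods, delete the goods she approves.

Each agent causes fewer than $n\Gamma$ deletions, so fewer than $Z/4$ goods are deleted. In particular, $|X_j|\ge\Gamma$. Let $U_j$ be the set of low agents who approve a good of $X_j$. Each of them approves at least $\Gamma$ such goods. Since $s$ is overloaded, $h:=|U_s|$ is positive.

**The transfer.** Put $a=hn^2\le n^3$, and process the tree from its leaves to its root. Agent $j$ gives away $t_j$ goods of $X_j$, where $t_j$ is $a$ plus the number of goods received from her children. The following rules keep each $t_j$ divisible by $h$.

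- The root gives $t_s/h$ goods to each agent of $U_s$.
- If $j\ne s$ and $U_j=\emptyset$, all $t_j$ goods go to the parent of $j$.
- Otherwise, write $t_j/h=\beta|U_j|+\rho$ with $0\le\rho<|U_j|$. Each agent of $U_j$ gets $h\beta$ goods, and the parent gets $h\rho$. Since $t_j/h\ge n^2$, we have $\beta\ge n>\rho$.

We have $t_j\le a|D|\le n^4$, and each recipient approves at least $\Gamma$ goods of $X_j$. So the goods can be chosen greedily in a way that preserves efficiency. Each agent of $D$ loses exactly $a$ in utility, and nobody receives more than $n^4$ goods.

**No envy arises.** Consider adjacent agents $i,j$. The slack of $(i,j)$ drops by at most $a+n^4\le\Gamma$, so we may assume that the pair was tight.

If $i$ is above $C$, then so is $j$, and neither bundle changes.

If $i\in C$, then $j\in C$. The absence of envy is equivalent to $u_j-u_i\le|\pi(j)\setminus R_i|$. The right side does not decrease, because $j$ gives away only goods approved by $i$. The left side does not increase, because $i\in D$ implies $j\in D$.

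If $i$ is low, she gives nothing away. For each donor $v\in D$, either $i$ approves none of the goods donated by $v$, or $i\in U_v$ and she receives at least as many of them as anybody else. Her slack therefore does not decrease.

Thus the new allocation is a solution. Utility has moved from $D$ to low agents, and every low agent is still poorer than every agent of $D$. Hence $\sum_i u_i^2$ has decreased, a contradiction. ∎

*Proof of Theorem 1.* Among the solutions minimizing $\sum_i u_i^2$, let $\pi$ be one closest to $\sigma$. Put $w_i=|\sigma(i)|$ and $\Delta=n^2Z=8n^8$.

Form a directed multigraph with one arc $j\to i$ for each good in $\pi(j)\cap\sigma(i)$, where $i\ne j$. Decompose it into simple cycles and simple paths, with each path running from an agent with $u>w$ to an agent with $u<w$. Agent $v$ is an endpoint of exactly $|u_v-w_v|$ paths.

We first show that $|u_v-w_v|\le\Delta$. As $\sigma$ is balanced, every arc $j\to i$ has $w_j\ge w_i-1$. A path from $p$ to $q$ therefore satisfies
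$$u_p-u_q\ge|u_p-w_p|+|u_q-w_q|-n.$$
If $|u_v-w_v|>\Delta$, then each path with endpoint $v$ has $u_p-u_q>nZ$, and so contains an arc $j\to i$ with $u_j-u_i>Z$. By Lemma 2 there are at most $n^2Z/2<\Delta$ such arcs, a contradiction. In particular, there are at most $n\Delta$ paths.

Next, for each ordered pair of adjacent agents with $0<u_j-u_i\le2\Delta+1$, mark $u_j-u_i$ goods of $\pi(j)\setminus R_i$. These goods exist because $i$ does not envy $j$.

Suppose some cycle has no marked good, and move its goods to their owners in $\sigma$. Efficiency and all utilities are preserved. For adjacent $i,j$, no envy arises if $u_j\le u_i$, and the marked goods prevent it if $0<u_j-u_i\le2\Delta+1$. In the remaining case $w_j-w_i\ge2$. Then $i$ approves nothing in $\sigma(j)$, which contains any good that $j$ has just received. We have obtained a solution with the same utilities that is closer to $\sigma$, a contradiction.

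Hence there are at most $n^2(2\Delta+1)$ cycles. Each path or cycle has at most $n$ arcs, so the number of arcs is at most $n^2\Delta+n^3(2\Delta+1)\le24n^{11}$. ∎

The bound cannot be made subquadratic. Take disjoint cliques of sizes $k$ and $k+1$, with $k^2$ goods approved by everyone. Every solution gives all goods to the smaller clique, while a balanced allocation gives about half of them to the larger one.

### 3.2 An algorithm parameterized by edges

**Theorem 3.** *For binary valuations, $\mathcal E$-GEFA can be solved deterministically in time $n^{O(e)}\cdot\mathrm{poly}(n,m)$.*

*Proof.* Start from any efficient allocation, and repeatedly move a good that violates balance. Each move decreases the sum of squared utilities, so we reach a balanced allocation $\sigma$ within $m^2$ moves.

For a good $g$ and an agent $v$ who approves it, define a vector $z(g,v)$ indexed by the $2e$ ordered adjacent pairs. Its $(i,j)$ coordinate is $1$ if $v=i$, is $-1$ if $v=j$ and $g\in R_i$, and is $0$ otherwise. Write $\pi_g$ for the owner of $g$ in $\pi$. An efficient allocation is a solution exactly when $\sum_g z(g,\pi_g)\ge0$.

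Put $K=24n^{11}$ and order the goods arbitrarily. For the solution given by Theorem 1, all prefix sums of the vectors $z(g,\pi_g)-z(g,\sigma_g)$ lie in $[-2K,2K]^{2e}$. Process the goods one at a time, recording which of these $(4K+1)^{2e}$ vectors can be reached without leaving the box. Accept if some final vector $y$ satisfies $y+\sum_g z(g,\sigma_g)\ge0$. Backtracking recovers a solution. ∎

## 4 Binary Valuations: Hardness

### 4.1 Demands and tests

We use divisibility to force certain agents to hold many goods. Their neighbors can then test those bundles, with one test per edge. Since the network is given, the gadgets must also tolerate edges that we do not use.

The next two lemmas add *fillers*, which are new goods approved only inside the gadget. Agents in the gadget approve only fillers and possibly a given set $Y$. Agents outside it may also approve goods of $Y$.

**Lemma 4.** *Let $W$ be a connected set of $\tau$ agents, and let $f\notin W$ have exactly one neighbor $t$ in $W$. Let $Y$ be a set of $q\ge1$ goods. Add $(\tau+1)q-\tau$ fillers approved by $W\cup\{f\}$, and let the agents of $W$ also approve $Y$. Let $y$ and $y'$ count the goods of $Y$ held by $t$ and by all of $W$, respectively.*

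*Every solution satisfies $y+y'\ge\tau$. Conversely, if an efficient allocation of the other goods has $y+y'=\tau$, the fillers can be allocated efficiently so that nobody in $W\cup\{f\}$ envies a neighbor.*

*Proof.* In a solution, the agents of $W$ have a common utility $s$, and the utility $u_f$ of $f$ satisfies $s-y\le u_f\le s$. There are more than $(\tau+1)(q-1)$ fillers, so $s\ge q$. Counting fillers gives
$$(\tau+1)q-\tau=\tau s-y'+u_f\ge(\tau+1)q-y-y'.$$

For the converse, fill each bundle in $W$ up to size $q$, and give the remaining $q-y$ fillers to $f$. No bundle is worth more than $q$ to an agent of $W$. The only neighbor of $f$ who can hold fillers is $t$, who has $q-y$ of them. ∎

**Lemma 5.** *Let $k\ge1$, let $T$ be a connected set of at least $3k$ agents, let $t\in T$, and let $|Y|\ge k$. In polynomial time we can choose fillers and valuations for $T$, with $t$ approving $Y$, such that:*

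1. *In every solution, $T$ receives at least $k$ goods of $Y$. If it receives exactly $k$, then $t$ holds all of them.*
2. *If $t$ is given $k$ goods of $Y$ and the rest of $T$ none, the fillers can be allocated efficiently so that nobody in $T$ envies a neighbor.*

*Proof.* Put $q=|Y|$. Suppose first that a component of $G[T]-t$ has at least $k$ vertices. Choose in it a connected set $W$ of exactly $k$ vertices that includes a neighbor of $t$. Add $(k+1)q-k$ fillers approved by $W\cup\{t\}$, and let $t$ also approve $Y$.

In a solution, the agents of $W$ have a common utility $s$, and $t$ has at most $s$ fillers. Hence $s\ge q$, and $t$ has at most $q-k$ fillers. She needs utility at least $s$, so she holds at least $k$ goods of $Y$. For (2), give $q$ fillers to each agent of $W$ and $q-k$ to $t$.

Otherwise, choose a neighbor $f\in T$ of $t$, and delete from $T$ the component of $G[T]-t$ containing $f$. What remains is connected and has more than $2k$ vertices. Choose in it a connected set $W\ni t$ of size $2k$, and apply Lemma 4. Both assertions follow, since $y\le y'$. ∎

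**Definition 6.** A *frame* in $G$ consists of disjoint sets $J$ of *holders* and $I$ of *watchers*, a set $F$ of edges between them, a positive integer *demand* $k_j$ for each holder, and pairwise disjoint vertex sets called *supports*, which avoid $I$. One of the following must hold.

- **(S1)** Each holder $j$ lies in a connected support that contains no other holder and has at least $3k_j$ vertices.
- **(S2)** The supports avoid $J$. Each is a union $T\cup B$ of two connected sets sharing exactly one vertex, and has a positive integer demand $k\le|T|/3$. Each holder $j$ has a neighbor in the set $B$ of a support with demand $k_j$.

We write $\deg$ for degrees in $F$. A frame is *two-sided* if its holders and watchers are labeled *left* or *right*, and every edge of $F$ joins equal labels.

**Lemma 7.** *If all degrees in a frame are at most $|F|/100$, we can make it two-sided in polynomial time, retaining at least $|F|/9$ edges on each side.*

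*Proof.* Greedily divide the holders into left and right so that each class meets at least a third of $F$. Likewise, divide the watchers into two classes, each meeting at least a third of the edges of the left holders. One class meets at least half of the edges of the right holders. Label it right and the other left, and discard edges between different labels. ∎

A *placement* of a formula in a two-sided frame assigns each clause to a left holder and each right pair to a right holder. Let $L_j$ be the set of goods in the clauses or pairs assigned to $j$, and put $c_j=|L_j|/2$. Every literal good then has one left and one right holder. A *split* gives each literal good to one of its two holders, with each holder $j$ receiving exactly $c_j$ goods.

An edge $ij\in F$, with $j$ a holder, may carry one *test* $(P,b)$, where $P\subseteq L_j$ and $b\ge0$ is an integer. A split *passes* the test if $j$ receives at most $b$ goods of $P$.

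**Lemma 8.** *Fix a placement with tests in which $c_j\le k_j$ for all $j$. Suppose each watcher $i$ has an integer $p_i\le n$ such that:*

- *$b\le p_i\le k_j-c_j$ for every test $(P,b)$ on an edge $ij$;*
- *$p_i$ is at least the total size of the test sets of $i$, or $p_i\ge\max_j c_j$.*

*Then we can construct in polynomial time binary valuations on $G$ that admit a solution if and only if some split passes all tests.*

*Proof.* For each holder, create a set $Q_j$ of $k_j-c_j$ *padding* goods, and put $Y_j=L_j\cup Q_j$. Observe that
$$\Bigl|\bigcup_j Y_j\Bigr|=\sum_j k_j.\tag{1}$$
Watcher $i$ approves $p_i$ private goods. For each test $(P,b)$ on an edge $ij$, she also approves $P$ and exactly $p_i-b$ goods of $Q_j$.

Under (S1), apply Lemma 5 to the support of each holder $j$, with $t=j$, $Y=Y_j$, and $k=k_j$.

Under (S2), consider each support $T\cup B$, with demand $k$ and common vertex $t$. Create a set $S_v$ of $k$ goods for every $v\in B$, and apply Lemma 5 to $T$, $t$, and $S_t$. Root a spanning tree of $G[B]$ at $t$. Each $v\in B\setminus\{t\}$ approves $S_v$ and the set of her parent. Each holder $j$ approves $Y_j$ and $S_v$, for one neighbor $v$ as in (S2).

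In the forward direction, take a split that passes all tests. Give $Q_j$ to $j$, give $S_v$ to $v$, give private goods to their approvers, and allocate the fillers by Lemma 5(2). The agents covered by that lemma are not envious. Under (S2), the other agents of $B$ and the holders have utility equal to their demand, and no bundle is worth more to them.

Watcher $i$ has utility $p_i$. If she tests $j$ with $(P,b)$, she values the bundle of $j$ at
$$p_i-b+|\pi(j)\cap P|.\tag{2}$$
This is because her other test sets belong to other holders on the same side, and so are disjoint from $L_j$. The value (2) is at most $p_i$. In the bundle of a holder whom she does not test, she approves only literal goods, and at most $p_i$ of them by the second hypothesis. She approves nothing in the remaining bundles.

In the reverse direction, take a solution. Under (S1), equation (1) and Lemma 5(1) show that each holder $j$ receives exactly $k_j$ goods of $Y_j$. Under (S2), Lemma 5(1) gives $S_t$ to $t$, and induction along the tree gives each $S_v$ to $v$. Holder $j$ then needs at least $k_j$ goods of $Y_j$, and (1) forces equality.

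In either case, all literal and padding goods go to holders. Thus $j$ receives $Q_j$, the literal goods form a split, and watcher $i$ has utility $p_i$. By (2), every test is passed. ∎

### 4.2 Hardness on every connected network

**Theorem 9.** *There are a constant $\gamma>0$ and a polynomial-time algorithm with the following property. Given a connected network $G$ and a formula with $M\le\gamma e$ clauses, the algorithm constructs binary valuations on $G$ that admit a solution if and only if the formula is satisfiable.*

Call a frame *thin* if $|J|$ and all degrees are at most $|F|/100$, and $\deg(j)+3\deg(i)\le k_j$ for each edge of $F$ between a holder $j$ and a watcher $i$.

**Lemma 10.** *Given a thin frame in $G$, the construction in Theorem 9 is possible whenever $M\le|F|/200$.*

*Proof.* Apply Lemma 7, with $|F|$ still denoting the original number of edges. At each left holder, divide the edges into groups of seven, leaving at most six over. This gives at least $(|F|/9-6|J|)/7\ge|F|/200$ groups.

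Assign each clause to a separate group, and place there the tests $(P,|P|-1)$ for its seven forbidden sets. Assign each right pair $P$ to a separate right edge, with the test $(P,1)$. Then $c_j\le\deg(j)$, so Lemma 8 applies with $p_i=3\deg(i)$.

Giving a model to the left holders and its complement to the right holders passes all tests. Conversely, the tests allow a left holder at most three goods per clause, and a right holder at most one good per pair. In a split, all these bounds must be attained. The goods of the left holders therefore form a model. ∎

**Lemma 11.** *If $e\ge10^6n$, then a thin frame of type (S2) with $|F|\ge e/4000$ can be found in polynomial time.*

*Proof.* Repeatedly delete a vertex of maximum remaining degree together with its remaining neighbors. This partitions the agents into stars, each with a center and some leaves. Let $s(v)$ be the number of leaves in the star of $v$. Just before that star is deleted, the maximum remaining degree is $s(v)$.

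Orient each edge from the earlier star to the later one. Within a star, orient edges away from the center, and orient edges between leaves arbitrarily. Each vertex $j$ has out-degree at most $s(j)$. Discard the arcs whose tail $j$ is a center or has $s(j)<200$. This removes at most $201n$ arcs.

At each vertex $i$ with $D$ remaining incoming arcs, keep the $\lceil D/2\rceil$ arcs whose tails were deleted earliest. If $(j,i)$ is kept, then $i$ and at least $\lceil D/2\rceil$ of its neighbors were present just before the star of $j$ was deleted. The new in-degree of $i$ is therefore at most $s(j)$.

We now assign roles at random. Divide the leaves of each star into three nearly equal parts, and let each star independently choose a uniform $a\in\{0,1,2,3\}$. If $a\ne0$ and the star has $s\ge200$ leaves, its center and its $a$-th part form a support $T$. The set $B$ consists of the center alone, and the demand is $\lfloor s/9\rfloor$. Each vertex outside the supports flips a fair coin. On tails it becomes a watcher. On heads, if its star has a support, it becomes a holder with that demand.

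Each kept arc runs from a holder to a watcher with probability at least $1/32$. For endpoints in different stars, the probability is at least $\frac12\cdot\frac14\cdot\frac14$. For two leaves of one star, it is at least $\frac14\cdot\frac14$. Each event depends on at most four random choices, so conditional expectations find an assignment retaining at least $1/32$ of the arcs.

Finally, split each vertex of the resulting bipartite graph into as few copies of degree at most $50$ as possible. By König's theorem, the edges can be properly colored with $50$ colors. Let $F$ be a largest color class. For each edge of $F$ with holder $j$ and watcher $i$,
$$\deg(j)+3\deg(i)\le4\lceil s(j)/50\rceil\le\lfloor s(j)/9\rfloor=k_j,$$
since $s(j)\ge200$. Moreover, $|F|\ge(e-201n)/3200\ge e/4000\ge100n$, so the frame is thin. ∎

*Proof of Theorem 9.* If $e\ge10^6n$, apply Lemmas 10 and 11. Otherwise it suffices to encode $\Omega(n)$ clauses. By taking $\gamma$ small, we may assume that $n$ is large. Put $\eta=10^{-4}$, and find a maximal collection of vertex-disjoint three-vertex paths, not necessarily induced.

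**Case 1: there are at least $\eta n$ paths.** We adapt the textbook reduction to three-dimensional matching, using $8M$ paths. Create a *link* good for every left pair and every right pair. The three agents of a path have identical valuations, and each path has its own fillers.

- For each literal good $g$, one path approves $g$, the links of the two pairs containing $g$, and $9$ fillers.
- For each clause, one path approves its triple and $10$ fillers. Another approves its other three goods and $11$ fillers.

Given a model, let the path of each of its goods take its three non-filler goods. The two paths of each clause take the remaining two goods and one good, respectively. Every path can now divide its goods equally. Each agent receives at least three goods and approves at most three goods held outside her path, so there is no envy.

Conversely, in a solution each path receives a multiple of three goods. The path of $g$ thus takes all or none of its non-filler goods. Let $X$ be the set of goods $g$ for which it takes all. The links force $X$ to meet each pair once. The first path of a clause takes exactly two goods of its triple, so $X$ meets each triple once. Hence $X$ is a model.

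**Case 2: some vertex $t$ has at least $\eta n$ neighbors.** Its neighborhood induces a graph of bounded average degree, so we can greedily find an independent set of size $\Omega(n)$ there. We use $19M$ of these vertices.

Apply Lemma 4 with $Y$ the set of literal goods and $\tau=9M$. Here $W$ consists of $t$ and $9M-1$ of the independent vertices, and $f$ is one more. For each of the $10M$ sets $P$ that are forbidden sets or right pairs, a further independent vertex approves $P$ and $|P|-1$ private goods.

Given a model, allocate it to $t$, and give the other literal goods to another member of $W$. Then $y+y'=9M$, so Lemma 4 allocates the fillers. The agent of a set $P$ receives her private goods. She is not envious, because $t$ does not hold all of $P$ and her other neighbors hold nothing.

Conversely, a solution has $y\ge9M-y'\ge3M$. Agent $t$ holds no set $P$ entirely, as its agent would then envy her. The literal goods of $t$ therefore form a model.

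**Case 3: neither case applies.** Let $S$ be the vertex set of the paths, so that $|S|<3\eta n$. Each component of $G-S$ has at most two vertices and, by connectivity, has a neighbor in $S$. We can therefore assign at least $(n-|S|)/2$ vertices outside $S$ to neighbors in $S$.

Suppose $j\in S$ is assigned $s_j$ vertices, and put $w_j=\lfloor s_j/13\rfloor$. If $w_j\ge1$, make $j$ a holder with demand $4w_j$. Use $w_j$ of the assigned vertices as her watchers, and let her support consist of herself and $12w_j$ others. This is a frame of type (S1) with
$$|F|\ge\frac{n-|S|}{26}-|S|\ge\frac n{30}.$$
It is thin, since $|J|<3\eta n$, all degrees are below $\eta n$, and $w_j+3\le4w_j$. Lemma 10 completes the proof. ∎

**Corollary 12.** *On every constructible family of connected networks, $\mathcal E$-GEFA with binary valuations is NP-complete. Under ETH, it cannot be solved there in time $2^{o(e)}\cdot\mathrm{poly}(n,m)$. In particular, under ETH, the classical problem cannot be solved in time $2^{o(n^2)}\cdot\mathrm{poly}(m)$.*

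*Proof.* Membership in NP is immediate. Given a formula, construct a member of the family with between $M/\gamma$ and $O(M)$ edges, and apply Theorem 9. ∎

### 4.3 A matching bound on almost regular networks

So far, each edge has checked a constant number of bits. With larger demands, an edge can check logarithmically many. We use the following result of Lindström [15], in the form given in [14, Theorem 5]. For every $r\ge2$, one can compute in polynomial time a $0/1$ matrix $H$ with $r$ columns and $O(r/\log r)$ rows such that $x\mapsto Hx$ is injective on $\{0,1,2,3\}^r$.

**Theorem 13.** *There is a constant $\gamma>0$ such that, for connected networks with all degrees in $[d,2d]$, the conclusion of Theorem 9 holds whenever $M\le\gamma\min\{e\log d,\,n^2\}$.*

*Proof.* By Theorem 9, we may assume that $d$, and hence $n$, exceeds a sufficiently large constant.

**The frame.** The greedy algorithm gives a dominating set of size $O(n\log d/d)$. Adding at most two vertices for each of its members makes it connected. We obtain a connected dominating set $B_0$ with at most $n/40$ vertices. Take a spanning tree of $G[B_0]$, and attach every other vertex to it as a leaf.

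Let $t$ be a centroid of the resulting tree. Its branches can be divided into two groups with at least $n/3-1$ vertices each. Put $k=\lfloor n/120\rfloor$. Let $T$ be a subtree on $3k$ vertices, consisting of $t$ and vertices of the first group. Let $B$ consist of $t$ and the vertices of $B_0$ in the second group. Then $B$ is connected, $T\cap B=\{t\}$, and $|T\cup B|\le n/20$.

The other vertices of the second group form a set $U$ of size at least $n/4$, and each has a neighbor in $B$. The number of ordered adjacent pairs $(j,i)$ with $j\in U$ and $i\notin T\cup B$ is at least $dn/4-2dn/20$.

Let each vertex outside $T\cup B$ become a watcher with probability $1/2$, and let the remaining vertices of $U$ be holders with demand $k$. Conditional expectations give a frame of type (S2) with at least $dn/30$ edges. After Lemma 7, each side has at least $dn/270$ edges. Hence each side has at least $n/1080$ holders of degree at least $d/540$.

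**The tests.** Put $a=\lceil1080M/n\rceil$. Place the formula on these holders, with at most $a$ clauses or $3a$ right pairs each. Since $e\le dn$,
$$a\le1+1080\gamma\min\{d\log d,\,n\}.$$

The cells of a holder $j$ form at most two families of pairwise disjoint sets: her left pairs and her triples, or her right pairs. Each family has at most $c_j\le3a$ members. Associate the members of a family with distinct columns of Lindström's matrix for $r=3a$.

For each row, let $P$ be the union of the cells that it selects, and let $b$ be their number. Impose the two tests
$$(P,b)\qquad\text{and}\qquad(L_j\setminus P,\ c_j-b).$$
A split passes both exactly when $j$ receives $b$ goods of $P$. Let $x$ list the numbers of goods that $j$ receives from the cells of the family. The tests say that $Hx=H\mathbf 1$, with $H$ restricted to the columns in use. By injectivity, this means $x=\mathbf 1$. Thus the splits passing all tests correspond exactly to the models.

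Each holder needs $O(r/\log r)=O(\gamma d+\sqrt d)$ tests. For small $\gamma$ and large $d$, this is at most $d/540$, and also $6a\le k$. Lemma 8 now applies with $p_i=3a$. ∎

**Corollary 14.** *Fix $\varepsilon>0$ and a constructible family of connected networks, each with all degrees in $[d,2d]$ for some $n^\varepsilon\le d\le n/\log n$. Under ETH, $\mathcal E$-GEFA with binary valuations cannot be solved on this family in time $n^{o(e)}\cdot\mathrm{poly}(n,m)$.*

*Proof.* Here $\min\{e\log d,n^2\}\ge\varepsilon e\log n$ and $\log n=\Theta(\log e)$. Apply Theorem 13 to a member with $\Theta(M/\log M)$ edges, choosing the constant large enough. Such an algorithm would decide the formula in time $2^{o(M)}$. ∎

## 5 Weighted Approvals: A Tight Bound for Every Network

With weights, a single good can create a demand, and a single edge can check many digits. This gives a statement about each fixed network.

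**Theorem 15.** *For weighted approval valuations of total weight $N$, $\mathcal E$-GEFA can be solved in time $(2N+1)^{2e}\cdot\mathrm{poly}(n,m,\log N)$. Assuming ETH, there is an absolute constant $\gamma>0$ such that, for every fixed network with $e\ge1$ edges, the problem on that network cannot be solved in time $O(2^{\gamma m}N^{\gamma e})$.*

*Proof.* For the algorithm, process the goods one at a time, giving each to an approver. Record the reachable vectors of differences $\nu_i(\pi(i))-\nu_i(\pi(j))$ over ordered adjacent pairs. These lie in $[-N,N]^{2e}$.

For the lower bound, ignore isolated agents, so that $n\le2e$. We encode a formula with $M$ clauses using
$$m=O(M+e)\qquad\text{and}\qquad N\le nM^2\,2^{O(1+M/e)},\tag{3}$$
where the hidden constants are absolute. On a fixed network, the supposed algorithm then takes time $2^{O(\gamma M)}\mathrm{poly}(M)$. This contradicts ETH for a sufficiently small $\gamma$ that does not depend on the network.

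If $e$ is below an absolute constant, use the textbook reduction to Partition, which produces $O(M)$ numbers of $O(M)$ bits. Let two adjacent agents approve all the resulting goods. From now on, assume that $e$ is large.

**A system of equations.** For a value $\ell=\Omega(e)$ chosen below, distribute the clauses evenly among $\ell$ *left blocks* and the right pairs evenly among $\ell$ *right blocks*. Each block has at most $r=4\lceil M/\ell\rceil$ cells. Give the cells of each block distinct values from $\{4^0,\dots,4^{r-1}\}$. For a block $D$, let $\omega_D$ be the sum of these values, and let $L_D$ be its set of literal goods.

For a literal good $g$, let $\alpha(g)$ be the value of its left pair plus the value of its triple, if it lies in one. Put $\Lambda=1+2\sum_g\alpha(g)$, and let $\beta(g)$ be $\Lambda$ times the value of its right pair. Give $g$ the weight $\alpha(g)+\beta(g)$. Add two *companions* $g^\alpha$ and $g^\beta$, of weights $\alpha(g)$ and $\beta(g)$. Define
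$$\begin{aligned}
P_D&=\{g,g^\beta:g\in L_D\},& b_D&=\omega_D+\sum_{g\in L_D}\beta(g)&&\text{for left blocks},\\
P_D&=\{g,g^\alpha:g\in L_D\},& b_D&=\Lambda\omega_D+\sum_{g\in L_D}\alpha(g)&&\text{for right blocks}.
\end{aligned}$$
In both cases, $b_D$ is at most the weight of $L_D$.

**Claim 16.** *The formula is satisfiable if and only if each block $D$ can select a subset of $P_D$ of weight $b_D$, with every literal good selected by exactly one of its two blocks.*

*Proof of the claim.* Given a model $X$, a left block selects $g$ if $g\in X$ and $g^\beta$ otherwise. A right block selects $g$ if $g\notin X$ and $g^\alpha$ otherwise. These selections have the required weights.

Conversely, reduce the equation of a left block modulo $\Lambda$. For a right block, divide by $\Lambda$ and round down. The $\alpha$-terms always sum to less than $\Lambda$. In either case we find that the cell values, each multiplied by the number of literal goods that the block selects from that cell, sum to $\omega_D$. These multiplicities are at most three. By uniqueness of base-four expansions, they all equal one. The literal goods selected on the left thus form a model. ∎

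We next choose holders, watchers, and further agents called *anchors*, so that every holder has an anchor as a neighbor. Each holder $j$ gets a list $L_j$ of goods and a target weight $c_j$. Tests now bound weight rather than cardinality. Let $p$ be the total weight of all literal goods and companions.

**Dense networks.** If $e\ge10^6n$, take the frame of Lemma 11, and let the vertices in its sets $B$ be the anchors. Apply Lemma 7 and pair up the edges at each holder. Each side has at least $(|F|/9-|J|)/2\ge|F|/20$ pairs. Put $\ell=\lfloor|F|/20\rfloor$, and assign each block to a separate pair on its side.

Let $L_j$ consist of the literal goods in the blocks of $j$ and both of their companions. Let $c_j$ be half its weight. The two edges assigned to $D$ carry the tests $(P_D,b_D)$ and $(L_j\setminus P_D,c_j-b_D)$.

**Sparse networks.** If $e<10^6n$, two-color a forest consisting of a spanning tree of each component. Use the smaller color class as anchors. From the larger class, choose $2\ell+1$ holders with $\ell=\Omega(n)=\Omega(e)$.

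Each block $D$ has its own holder $j$, with $L_j=P_D$ and $c_j=b_D$. The last holder has all companions on her list, and her target is $p-\sum_D b_D\ge0$. There are no watchers.

**The valuations.** In both cases, $\sum_j c_j=p$. Each anchor approves just one new good, of weight $2p$, which is also approved by her neighboring holders. Holder $j$ further approves $L_j$ and her own padding goods, of total weight $2p-c_j\ge p$.

Each watcher approves a private good of weight $p$. For a test $(P,b)$ at $j$, she also approves $P$ and padding goods of $j$ with total weight $p-b$. To make this possible, cut the padding into at most $\deg(j)+1$ goods so that each required weight is a prefix sum. Since $p=O(M^2 16^r)$, the bounds (3) hold.

In the forward direction, take a model, and give the selection of each block in Claim 16 to its holder. In the dense case, give both companions of $g$ to the holder of $g$ who does not receive $g$; this agrees with the selections. In the sparse case, give the unselected companions to the last holder. Each holder now has weight $c_j$, and all tests are passed.

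Give padding goods to their holders, anchor goods to their anchors, and private goods to their watchers. Holders and anchors have utility $2p$, and no bundle weighs more. A watcher has utility $p$. She values a tested bundle at most $p$, as in (2). She values the bundle of any other holder $j$ at most $c_j\le p$, and the remaining bundles at zero. This is a solution.

In the reverse direction, each anchor must receive her good, since otherwise she envies the neighbor who has it. Each holder therefore needs weight at least $2p$ from her list and padding. These goods weigh $2p$ per holder in total. Hence each holder receives exactly her padding and weight $c_j$ from $L_j$.

Watchers have utility at most $p$, so all tests are passed. In both cases, the holder of each block $D$ receives weight exactly $b_D$ from $P_D$. By Claim 16, the formula is satisfiable. ∎

**Corollary 17.** *Consider a fixed, sufficiently large number $n$ of agents with nonnegative additive integer valuations, each of total value at most $N$. One can decide in time $N^{O(n^2)}\cdot\mathrm{poly}(m)$ whether there is an envy-free Pareto-efficient allocation, and whether there is an envy-free complete allocation. Under ETH, neither problem can be solved in time $N^{\gamma n^2}\cdot\mathrm{poly}(m)$, for an absolute constant $\gamma>0$.*

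*Proof.* Both questions can be answered from the table of achievable matrices $(\nu_i(\pi(j)))_{i,j}$ [7]. The first lower bound is Theorem 15 for the complete graph.

For the second, use the same instance. On the complete graph, an anchor envies anybody else who holds her good, whether or not that agent approves it. Every complete envy-free allocation therefore gives each anchor her good. The rest of the reverse direction uses only envy-freeness, and so applies unchanged. ∎

## 6 Concluding Remarks

Under ETH, the number of edges determines the exponent of locally envy-free and efficient allocation. For weighted approvals this holds up to a constant factor on every network. For binary valuations it holds up to a logarithmic factor on every constructible family of connected networks.

We closed that logarithmic gap only for the almost regular networks of Corollary 14. In particular, we do not know whether the exponent for binary valuations on complete graphs is $n^2$, $n^2\log n$, or something in between. We also made no attempt to optimize Theorem 1, where the worst-case number of moved goods lies between $\Omega(n^2)$ and $O(n^{11})$. Finally, it would be interesting to know whether polynomial proximity holds for local proportionality.
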